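\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\val}{\operatorname{val}}
\newcommand{\la}{\lambda}

\title{Undecidability of the general constant-payoff property\\ in finite stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} In a finite zero-sum stochastic game the discounted values converge, and optimal play yields the limit value on every fraction of the game. When the stages receive arbitrary weights $\theta_m$, some games keep these two properties and others lose them. We prove that no algorithm tells the two kinds apart, even among games with rational data, full observation, and fixed, sufficiently large numbers of states and actions. This holds when a long game is one where $\max_m\theta_m$ is small. It also holds, for each fixed $p>0$, when a long game is one where $\sum_m|\theta_{m+1}^p-\theta_m^p|$ is small. For games with perfect information, the properties always hold if $p\le1$ and are undecidable if $p>1$. Finally, take any class of sequences of finitely supported evaluations with vanishing weights that contains the Ces\`aro means and is closed under concatenation. We show that convergence of the values from a given initial state either holds in all rational games or is undecidable.

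\tableofcontents

\section{Introduction}

\paragraph{Model.}
In Shapley's model \cite{Sh}, two opponents jointly control a state in a finite set $K$. At stage $m$ they observe the state $k_m$ and the whole past, and simultaneously pick actions $i_m$ and $j_m$ in finite sets $I$ and $J$. Player~2 pays $g(k_m,i_m,j_m)$ to Player~1, and $k_{m+1}$ is drawn from $q(\cdot\,|\,k_m,i_m,j_m)$. An \emph{evaluation} is a probability vector $\theta=(\theta_m)_{m\ge1}$. We write $v_\theta^k$ for the value of the game that starts at $k$ and has payoff $\E\sum_m\theta_m g(k_m,i_m,j_m)$. The $\la$-discounted and $T$-stage values are written $v^k_\la$ and $v^k_T$. A game is \emph{rational} if $g$ and $q$ take rational values.

\paragraph{Selected past results.}
By Bewley and Kohlberg \cite{BK}, $v_\la$ and $v_T$ have a common limit $v$. This limit is given by a formula \cite{AOB} and can be computed exactly \cite{OB21}. It is also the limit of $v_\theta$ along nonincreasing evaluations with $\theta_1\to0$ \cite{MN,NS}. For other evaluations one has to say what a long game is. The usual gauges are
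\[
I_\infty(\theta)=\|\theta\|:=\max_m\theta_m,\qquad I_p(\theta):=\sum_{m\ge1}|\theta_{m+1}^p-\theta_m^p|\quad(0<p<\infty).
\]
One has $v_\theta\to v$ as $I_p(\theta)\to0$ in absorbing games for $p=\infty$ \cite{CLS,Z}, and in one-player games for $p=1$ (Renault and Venel \cite{RV}). Ziliotto \cite{Z} proved this convergence whenever $v_\la-v=O(\la^p)$, and built a game in which it fails for all $p>1/2$.

\paragraph{The constant-payoff property.}
Sorin, Venel and Vigeral \cite{SVV} asked whether nearly optimal play can be chosen so that the first fraction $t$ of a long game pays about $tv^k$. The answer is positive for discounted games \cite{COZ,SV}, and for $T$-stage games with Markov strategies \cite{RZ}. Oliu-Barton \cite{OB} studied the \emph{general} constant-payoff property, in which one only assumes $\|\theta\|\to0$. He treated absorbing games and proposed sufficient conditions on the transitions.

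Some restriction is unavoidable. If the state alternates between two states with different payoffs, then $v_\theta$ has no limit as $\|\theta\|\to0$ \cite[Section~2.1]{Z}. (In particular, the statement on two-state games in \cite{OB} needs a further hypothesis. We use no result from that paper.) The problem is therefore to determine which games have the property.

\paragraph{Main result.}
We show that this problem has no effective solution. For every $p\in(0,\infty]$, the rational games whose values converge as $I_p(\theta)\to0$ do not form a recursively enumerable set, and neither do those with the corresponding constant-payoff property (Theorem~\ref{main} and Corollary~\ref{cor}). Hence every effectively verifiable sufficient condition misses some games. Under perfect information we find the exponent at which undecidability begins (Theorem~\ref{perfect}). For a given initial state, we also show that changing the notion of a long game does not help, within a broad family of such notions (Theorem~\ref{dich}).

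Undecidability is familiar when the state is hidden \cite{MHC}. Here everything is observed, and the evaluation has no effect on the transition law. The difficulty is to let the weights drive a computation in such a way that \emph{no} choice of weights produces a false halting signal.

Several ingredients are borrowed. The simulation of machines by piecewise linear maps is classical \cite{KCG}. Balaji et al.\ \cite{Bal} simulated counter programs by value iteration to get complexity bounds for finite horizons. Moves that are safe only when made slowly appear in \cite{Vi}, and we implement them with the ``Purgatory'' matrix of \cite{HIM}. The use of stages of weight zero to complete such moves is Ziliotto's \cite{Z}.

\section{Stochastic games}

\subsection{Strategies and cumulated payoffs}
A strategy maps finite histories to mixed actions. A pair $(\sigma,\tau)$ and an initial state $k$ determine an expectation $\E^k_{\sigma,\tau}$. For $t\in[0,1]$ let $\varphi(\theta,t)=\inf\{M\ge1:\theta_1+\dots+\theta_M\ge t\}$, possibly infinite, and put
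\[
\gamma_\theta^k(\sigma,\tau;t)=\E^k_{\sigma,\tau}\sum_{m=1}^{\varphi(\theta,t)}\theta_m\,g(k_m,i_m,j_m).
\]
A strategy is \emph{$\varepsilon$-optimal} for $(\theta,k)$ if it guarantees $v_\theta^k$ up to $\varepsilon$ for the payoff $\gamma^k_\theta(\cdot,\cdot\,;1)$. Both players have optimal strategies.

\subsection{The general constant-payoff property}
\begin{definition}
Let $p\in(0,\infty]$ and $k\in K$.
\begin{itemize}
\item The game has a \emph{$p$-asymptotic value at $k$} if $v^k_\theta\to v^k$ as $I_p(\theta)\to0$.
\item It has the \emph{$p$-constant-payoff property at $k$} if there are pairs $(\sigma^\theta,\tau^\theta)$ of $\varepsilon_\theta$-optimal strategies such that, as $I_p(\theta)\to0$,
\[
\varepsilon_\theta\to0\qquad\text{and}\qquad\gamma^k_\theta(\sigma^\theta,\tau^\theta;t)\to tv^k\quad\text{for all }t\in[0,1].
\]
\end{itemize}
\end{definition}
The general constant-payoff property is the case $p=\infty$. For $p\le p'<\infty$ one has $\|\theta\|^p\le I_p(\theta)$ and $I_{p'}(\theta)\le(p'/p)I_p(\theta)$. Both properties thus become stronger as $p$ grows.

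\subsection{Main results}
A set is \emph{recursively enumerable} (r.e.) if it is the set of inputs on which some algorithm halts.

\begin{theorem}\label{main}
Let $0<p<\infty$ and let $E\subset\N$ be r.e. There are an integer $c$ and a computable sequence of rational games $\Gamma_n$ with the following properties. The sets $K,I,J$ do not depend on $n$, the pair $(g,q)$ is an affine function of $2^{-n}$, and $|g|\le1$. Two states are absorbing, with payoffs $1$ and $-1$. At every other state $k$ one has $v^k=0$, and:
\begin{itemize}
\item[(i)] if $n\notin E$, then $|v^k_\theta|\le(c\|\theta\|)^{1/c}$ for every evaluation $\theta$;
\item[(ii)] if $n\in E$, there are evaluations $\theta^\nu$, each uniform on a finite set of stages, such that $I_p(\theta^\nu)\to0$ and $\liminf_\nu v^k_{\theta^\nu}>0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
For every $p\in(0,\infty]$ there are finite sets $K,I,J$ such that the following holds. The rational games on $K,I,J$ that have a $p$-asymptotic value do not form an r.e.\ set, and the real games that have one do not form a semi-algebraic set. The same is true of the $p$-constant-payoff property. Each property may be required at all states or at one designated state.
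\end{corollary}

A game has \emph{perfect information} if, at each state, $g$ and $q$ depend on the action of one player only.

\begin{theorem}\label{perfect}
For $p\le1$, every game with perfect information has a $p$-asymptotic value and the $p$-constant-payoff property at all states. For $p\in(1,\infty]$, the rational games with perfect information that have either property at all states do not form an r.e.\ set.
\end{theorem}

The first assertion is a short consequence of \cite{Z}. We include it because it shows that the range of $p$ in the second is optimal.

In the last result, finitely supported evaluations are regarded as finite lists.

\begin{definition}
A \emph{regime} is a set $\mathcal A$ of sequences $(\theta^\nu)_{\nu\ge1}$ of finitely supported evaluations with $\|\theta^\nu\|\to0$, such that:
\begin{itemize}
\item the sequence of uniform evaluations on $\{1,\dots,\nu\}$ belongs to $\mathcal A$;
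\item if $(\theta^\nu)$ and $(\tilde\theta^\nu)$ belong to $\mathcal A$ and $\alpha\in(0,1)$, then so does the sequence of concatenations $(\alpha\theta^\nu,(1-\alpha)\tilde\theta^\nu)$.
\end{itemize}
\end{definition}

\begin{theorem}\label{dich}
Let $\mathcal A$ be a regime. Consider the pairs formed by a rational game and an initial state $k$ such that $v^k_{\theta^\nu}\to v^k$ for all $(\theta^\nu)\in\mathcal A$. Either all pairs have this property, or those that have it do not form an r.e.\ set.
\end{theorem}

\section{Proofs}
We first reduce the constant-payoff property to the convergence of the values, and describe how to turn a recursion into a game. We then build a processor that simulates a counter machine when it receives suitable input signals, and never reports a false halt on any input. The three theorems come from three ways of producing these signals from the weights. We treat the simplest one, perfect information, first.

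\subsection{Preliminaries}
The next lemma perturbs the weights, in the spirit of Mills's marginal values \cite{Mi}.

\begin{lemma}\label{equiv}
The $p$-constant-payoff property holds at $k$ if and only if the game has a $p$-asymptotic value at $k$.
\end{lemma}

\begin{proof}
For the direct implication take $t=1$. For the converse we may assume $v^k=0$ and $|g|\le1$. Fix an integer $D\ge1$ and $s\in(0,\frac12)$. Given $\theta$, let $\tau$ be optimal. Let $Y\subset\R^D$ be the set of vectors $(\gamma^k_\theta(\sigma,\tau;j/D))_{1\le j\le D}$, where $\sigma$ is $2s$-optimal. By Kuhn's theorem $Y$ is convex.

Let $\pi\in\R^D$ with $\|\pi\|_1=1$. The function $\gamma^k_\theta(\cdot,\cdot\,;1)+s\sum_j\pi_j\gamma^k_\theta(\cdot,\cdot\,;j/D)$ is the payoff for weights $\theta'$, obtained by multiplying $\theta$ by a step function with at most $D$ jumps and values in $[\frac12,\frac32]$. After normalization, $I_p(\theta')\le3^p(D+1)I_p(\theta)$ for finite $p$, and $\|\theta'\|\le3\|\theta\|$. So the values for $\theta$ and $\theta'$ lie in $[-\delta_\theta,\delta_\theta]$, where $\delta_\theta$ does not depend on $\pi$ and tends to $0$ with $I_p(\theta)$.

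A strategy $\sigma$ that is optimal for $\theta'$ is $2s$-optimal for $\theta$. Its vector $y\in Y$ satisfies
\[
-\delta_\theta\le\gamma^k_\theta(\sigma,\tau;1)+s\langle\pi,y\rangle\le\delta_\theta+s\langle\pi,y\rangle .
\]
Since $\pi$ is arbitrary, separation shows that the sup-norm distance from $0$ to $Y$ is at most $2\delta_\theta/s$. Between two grid points the cumulated payoff varies by at most $1/D+\|\theta\|$. It remains to let $s\to0$ and $D\to\infty$ slowly enough.
\end{proof}

\paragraph{Words.}
From now on $t$ is an integer that counts stages \emph{from the end} of the game. A \emph{word} is a finite list $a_1,\dots,a_T$ of nonnegative weights, and its \emph{mass} is their sum. Let $V_t\in\R^K$ be the value of the $t$-stage game whose weights are $a_t,a_{t-1},\dots,a_1$, in this order. Then $V_0=0$ and
\[
V_t^k=\Phi^k(a_t,V_{t-1}),\qquad
\Phi^k(a,V)=\val\Big(a\,g(k,i,j)+\sum_{k'}q(k'|k,i,j)V^{k'}\Big)_{i,j}.
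\]
The value for an infinite evaluation is the limit of the values for its truncations.

Call a function of the form $\Phi^k$, with rational data, a \emph{Shapley map}. Such a map is nondecreasing in $V$ and commutes with the addition of constants to $V$, so it is $1$-Lipschitz in $V$ for the sup norm. Every family of Shapley maps indexed by $K$ comes from a rational game, as one sees by duplicating actions. Three operations preserve Shapley maps.
\begin{itemize}
\item Adding a rational multiple of $a$.
\item Taking a rational convex combination. Each player picks an action in each matrix, and the data are averaged.
\item Taking the value of a matrix of Shapley maps. Use the normal form of the two-round game in which the first pair of actions is announced and selects the matrix played next. This includes $\max$ and $\min$.
\end{itemize}

\paragraph{Programs.}
An \emph{expression} is built from finitely many variables and the constant $0$ by these three operations and by negation. For instance, a rational linear form whose coefficients have $\ell^1$-norm at most $1$ is an expression. Expressions are $1$-Lipschitz in the vector $X$ of variables and positively homogeneous in $(a,X)$.

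A \emph{program} assigns an expression $e_x$ to each variable $x$. It also has an \emph{output} $\omega$, which is an expression without $a$. Its \emph{run} on a word is given by
\[
X_0=0,\qquad x_t=e_x(a_t,X_{t-1}),\qquad \omega_t=\omega(X_t).
\]
By substitution, the formula for $x_t$ may use the time-$t$ values of variables defined earlier.

The \emph{game of the program} has two states $x,\bar x$ for each variable $x$, and one further state $o$. Given an expression $e$, push all minus signs down to the variables, using $-\val M=\val(-M^{\top})$. Then replace $x$, $-x$ and $0$ by $V^x$, $V^{\bar x}$ and $V^o$. The result is a Shapley map $[e]$. The game is defined by
\begin{equation}\label{game}
\Phi^x=[e_x],\qquad\Phi^{\bar x}=[-e_x],\qquad\Phi^o=\max(V^o,[\omega]).
\end{equation}
Thus $o$ plays the role of zero, and a positive output raises this zero.

Write $\hat X=(X,-X,0)\in\R^K$. Let $X_\la$ be the fixed point of the contraction $X\mapsto(e_x(\la,(1-\la)X))_x$. By homogeneity, it is the limit as $T\to\infty$ of the final vectors of the runs on the words $\la(1-\la)^{T-1},\dots,\la(1-\la),\la$.

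\begin{lemma}\label{program}
In the game of a program:
\begin{itemize}
\item[(i)] $V^o_t$ is nondecreasing in $t$, and $V_t\ge\hat X_t$ and $V^o_{t+1}\ge\omega_t$;
\item[(ii)] if $\omega_t\le0$ throughout a run, then $V_t=\hat X_t$ throughout;
\item[(iii)] if $\omega(X_\la)\le0$, then $v_\la=\hat X_\la$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $[e](a,\hat X)=e(a,X)$. Assertions (i) and (ii) follow from \eqref{game} by induction and monotonicity. In (iii), $\hat X_\la$ solves $V=\Phi(\la,(1-\la)V)$, whose only solution is $v_\la$.
\end{proof}

\subsection{The processor}
Fix an r.e.\ set $E$ and an integer $C\ge2$. Put
\[
L=64C,\qquad\delta=L^{-5},\qquad r_i=L^{3(i-1)}\quad(i\ge1).
\]

\begin{definition}
A \emph{test signal with $N$ peaks} is a pair of nondecreasing finite sequences $(\rho_t,u_t)$, starting from $0$ and with increments at most $\delta$, such that:
\begin{itemize}
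\item[(T1)] $u_t\le\delta$ when $\rho_t<1$, and $u_t\le Cr_{i-1}$ when $\rho_t<r_i$, for $2\le i\le N$;
\item[(T2)] for each $i\le N$ there is a time $T_i$ with $r_i\le\rho_{T_i}\le Cr_i$ and $u_{T_i}\ge\rho_{T_i}/2$.
\end{itemize}
\end{definition}

The processor consists of variables and an output, which can be added to any recursion by expressions that has two variables $\rho$ and $u$. It depends on an integer $n$. Its formulas make sense for arbitrary input sequences with $\rho_0=u_0=0$.

\begin{proposition}\label{proc}
The processor defined below has the following properties.
\begin{itemize}
\item[(a)] At time $t$ its variables lie in $[0,\max(|\rho_t|,|u_t|)]$.
\item[(b)] If $n\notin E$, then $\omega_t\le0$ for all $t$ and all inputs.
\item[(c)] For all $n$ and $\la$, the resulting program satisfies $\omega(X_\la)=0$.
\item[(d)] If $n\in E$, there are $N$ and $\eta>0$ such that, for every test signal with $N$ peaks, $\omega_t\ge\eta$ at some time $t<T_N$.
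\end{itemize}
\end{proposition}

\paragraph{The machine.}
A counter machine has finitely many counters with values in $\N$ and finitely many instructions. An instruction increments a counter and jumps, or tests a counter for zero, decrements it if it is positive, and jumps according to the test. There is also a halting instruction, which loops forever. By Minsky's theorem \cite{Min}, some machine, started with $n$ in its first counter and $0$ in the others, halts exactly when $n\in E$.

Encode its configuration after $j$ steps by a vector $\zeta_j\in[0,1]^d$. The coordinates are the indicators of the instructions, and a number $2^{-l}$ for each counter, where $l$ is its content. The first coordinate is the indicator of halting. Put
\[
\xi_j=(1,\ 1+\zeta_j,\ 2-\zeta_j)\in\{1\}\times[1,2]^{2d},
\]
with coordinates numbered from $0$ to $2d$. A \emph{lattice combination} is obtained by taking finitely many maxima and minima.

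\begin{lemma}\label{machine}
There is a map $F:\R_+^{2d+1}\to\R_+^{2d+1}$, independent of $n$, whose coordinates are lattice combinations of rational linear forms. It is nondecreasing in $x(1),\dots,x(2d)$, and it satisfies $F(x)(0)=x(0)$ and $F(\xi_j)=\xi_{j+1}$.
\end{lemma}

\begin{proof}
If $z$ encodes a counter, then $\max(0,2z-1)$ is the indicator that it is zero. So the indicator $\chi$ of each case (an instruction and the result of its test) is a lattice combination of affine functions of $\zeta$. In each case the next code is $A_\chi(\zeta)$, where $A_\chi$ is a rational affine map that is nonnegative on $[0,1]^d$. Hence $\zeta_{j+1}=\max_\chi\min(\chi(\zeta_j),A_\chi(\zeta_j))$, coordinate by coordinate.

The coordinates of $\xi_{j+1}$ are therefore lattice combinations of affine functions of $\zeta_j$. We have
\[
1=\xi(0),\qquad\zeta(i)=\xi(i)-\xi(0),\qquad-\zeta(i)=\xi(d+i)-2\xi(0).
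\]
So each affine function can be written as a linear form in $\xi$ with nonnegative coefficients on $\xi(1),\dots,\xi(2d)$. Do this, take positive parts, and set $F(x)(0)=x(0)$.
\end{proof}

\paragraph{Definition of the processor.}
The first variable is
\begin{equation}\label{w}
w_t=\min\Big(|u_t|,\ \max\big(0,\ w_{t-1},\ (4u_t-\rho_t)/8\big)\Big).
\end{equation}
Consider the directed graph with edges $0\to1\to2\to3\to4\to2$. To its five nodes attach the functions
\begin{gather*}
f^0=\min(\rho-L^4u,\ \rho-L^4w),\qquad f^1=\rho-L^4w,\\
f^2=\min(Lu-L^2w,\ L^4u-\rho),\qquad f^3=L^2w-\rho,\qquad f^4=\min(\rho-Lu,\ L^4w-\rho).
\end{gather*}
Since $w\ge0$,
\begin{equation}\label{edge}
\text{the set }\{\ell:f^\ell>0\}\text{ is contained in one edge.}
\end{equation}
Indeed, if $f^1>0$, then $f^3,f^4<0$, and $f^0,f^2$ are not both positive. If $f^1\le0$, then $f^0\le0$, and we use $f^2+f^3+f^4\le0$.

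Choose a rational $\beta\in(0,1)$ so small that the $\beta f^\ell$ and the coordinates of $\beta F$ are expressions. Node $\ell$ has a \emph{cap}
\[
s^\ell_t=\max\big(0,\ \min(\beta f^\ell_t,\ \beta f^\ell_{t-1})\big)
\]
and a \emph{register} $x^\ell$, which is a vector of $2d+1$ variables. With all operations taken coordinatewise, set
\begin{equation}\label{reg}
x^0_t=\frac{s^0_t}{8C}\,\xi_0,\qquad
x^\ell_t=\min\Big(s^\ell_t,\ \max\big(0,\ x^\ell_{t-1},\ \max_{\ell'\to\ell}\beta F(x^{\ell'}_{t-1})\big)\Big)\quad(\ell\ge1).
\end{equation}
The output is $\omega=\frac12\big(x^3(1)-x^3(0)\big)$.

The integer $n$ enters only through the coefficients of the convex combinations that define $x^0$. So the states and actions of the game do not depend on $n$, and its data are affine in $2^{-n}$.

\begin{proof}[Proof of Proposition~\ref{proc}]
Assertion (a) follows from \eqref{w}, \eqref{reg} and the choice of $\beta$.

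\medskip\noindent\textbf{Step 1: labels.}
Consider finite input sequences and put $\kappa=\max_t s^0_t/(8C)$. Define
\[
\mathcal C_j=\{x\ge0:\ x\le x(0)\,\xi_j,\ \ x(0)\le\beta^j\kappa\}.
\]
This set contains $0$, has greatest element $\beta^j\kappa\xi_j$, and is stable under maxima. It is stable under the truncations $x\mapsto\min(s,x)$ with $s\ge0$, because all coordinates of $\xi_j$ are at least $1$. By Lemma~\ref{machine}, $\beta F(\mathcal C_j)\subset\mathcal C_{j+1}$. In particular $x^0_t\in\mathcal C_0$ and $x^1_t\in\mathcal C_1$ for all $t$.

We claim that at each time every nonzero register can be given a \emph{label} $j$ such that it belongs to $\mathcal C_j$, with the following rules.
\begin{itemize}
\item Registers $0$ and $1$ have labels $0$ and $1$.
\item A register keeps its label as long as it stays nonzero.
\item Suppose $\ell'\to\ell$ and $x_t^\ell\neq0$. If register $\ell'$ is nonzero with label $j$ at time $t-1$ or at time $t$, then $x^\ell_t$ has label $j+1$.
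\end{itemize}
We use induction on $t$. Both $x^\ell_{t-1}$ and $x^\ell_t$ vanish unless $f^\ell_{t-1}>0$. By \eqref{edge}, there is an edge $\ell'\to\ell$ outside of which all registers vanish at both times. If this edge is $0\to1$, there is nothing to prove.

Otherwise the predecessors of $\ell'$ vanish at time $t-1$, since the graph has no cycle of length two. So $x^{\ell'}_t$ is a truncation of $x^{\ell'}_{t-1}$. If $x^{\ell'}_{t-1}=0$, then $x^{\ell'}_t=0$ and $x^\ell_t$ is a truncation of $x^\ell_{t-1}$, so we keep the label. If $x^{\ell'}_{t-1}$ has label $j$, then $x^\ell_{t-1}$ is zero or has label $j+1$. Hence $x^{\ell'}_t\in\mathcal C_j$ and $x^\ell_t\in\mathcal C_{j+1}$, and we use these labels. This proves the claim.

If $n\notin E$, then $\xi_j(1)=1$ for all $j$. So $x(1)\le x(0)$ on every $\mathcal C_j$, and (b) follows.

\medskip\noindent\textbf{Step 2: proof of (c).}
The vector $X_\la$ satisfies \eqref{w} and \eqref{reg} with $X_t=X_\la$ and $X_{t-1}=(1-\la)X_\la$. A register $\ell\ge1$ whose predecessors vanish then satisfies $0\le x^\ell\le(1-\la)x^\ell$, so it vanishes too. Suppose $x^3\ne0$. Then $x^2\neq0$, and therefore $x^1\ne0$ or $x^4\neq0$. This contradicts \eqref{edge}. So $x^3=0$.

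\medskip\noindent\textbf{Step 3: transport.}
Say that a register with label $j$ is \emph{full} if it equals $\beta^j\kappa\xi_j$. Its entries are then at most $2\kappa$. Suppose that register $\ell'$ is full with label $j$ at time $t-1$, and that $s^\ell_t\ge2\kappa$ for some $\ell\ge1$.
\begin{itemize}
\item If $\ell=\ell'$, then register $\ell$ is full with label $j$ at time $t$.
\item If $\ell'\to\ell$, then register $\ell$ is full with label $j+1$ at time $t$.
\end{itemize}
In both cases \eqref{reg} gives the lower bound and Step 1 gives the upper bound.

\medskip\noindent\textbf{Step 4: proof of (d).}
Let the input be a test signal with $N\ge2$ peaks, stopped at $T_N$. Then $w_t=\max_{t'\le t}(4u_{t'}-\rho_{t'})/8$. So $w$ is nondecreasing, has increments at most $\delta$, and satisfies $w\le u$ and $w_{T_i}\ge r_i/8$. On $[T_i,T_{i+1}]$ this gives $L^4w\ge8Cr_{i+1}\ge8\rho$. Therefore
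\begin{equation}\label{late}
L^4w_t-\rho_t\ge1\qquad\text{for }T_1\le t\le T_N.
\end{equation}
Thus $f^0<0$ from $T_1$ on, while $f^0\le C$ before $T_1$. At the last two times with $\rho<1$ we have $f^0\ge1-2\delta-1/L\ge\frac12$. Hence
\[
\frac{\beta}{16C}\le\kappa\le\frac\beta8 .
\]
In particular $s^\ell_t\ge2\kappa$ as soon as $f^\ell\ge\frac14$ at times $t-1$ and $t$.

Let $\alpha_1<T_1$ be a time at which $s^0$ is maximal. At that time register $0$ is full and $f^0\ge\frac12$, so $\rho\ge\frac12$ and $u\le\rho/L^4$. For $i\ge2$ let $\alpha_i$ be the first time at which $\rho\ge4LCr_{i-1}=L^2r_{i-1}/16$. Then $\rho_{\alpha_i}<r_i$ and $T_{i-1}<\alpha_i<T_i$. Using (T1), we get for all $i\ge1$
\[
w_{\alpha_i}\le u_{\alpha_i}\le Cr_i/L^3 .
\]
We also get $u<\rho/(2L)$ at time $\alpha_i$ and at all later times with $\rho<r_i$. We now divide the time after $\alpha_i$ into three intervals.

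\emph{First interval.} Let $\alpha_i'$ be the first time after $\alpha_i$ at which $u\ge\rho/(2L)$. Then $\alpha_i<\alpha'_i\le T_i$ and $\rho_{\alpha'_i}\ge r_i$. On $[\alpha_i,\alpha_i']$ we have $u\le\rho/(2L)+\delta<\rho/4$, so $w$ is constant there. If $i=1$, it follows that $f^1\ge\frac12$ on this interval. If $i\ge2$, then $\rho-Lu\ge\frac14$, and \eqref{late} gives $f^4\ge\frac14$.

\emph{Second interval.} Let $\alpha_i''$ be the first time after $\alpha_i'$ at which $L^2w\ge2Cr_i$. We have $L^2w_{\alpha'_i}\le r_i/64$ and $w_{T_i}\ge r_i/8$, so $\alpha_i'<\alpha_i''\le T_i$. Let $t\in[\alpha_i',\alpha_i'']$. Then $Lu_t\ge r_i/2$ and $\rho_t\le Cr_i$, so $L^4u_t-\rho_t\ge1$. If $w_t=w_{\alpha'_i}$, then $Lu_t-L^2w_t\ge r_i/4$. Otherwise $4u>\rho\ge r_i$ at some time in $(\alpha_i',t]$. Then $Lu_t\ge16Cr_i$, whereas $L^2w_t\le2Cr_i+1$. In both cases $f^2_t\ge\frac14$.

\emph{Third interval.} Let $i<N$. On $[\alpha_i'',T_i]$ we have $f^3\ge Cr_i$. On $[T_i,\alpha_{i+1}]$ we have $f^3\ge L^2r_i/8-L^2r_i/16-\delta\ge1$.

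By Step 3, a full register travels along $0,1,2,3,4,2,3,\dots$, and register $3$ is full with label $3i$ at time $\alpha_{i+1}$. If $n\in E$, choose $N$ so that the machine halts within $3N-3$ steps. Then $\xi_{3N-3}(1)=2$, and
\[
\omega_{\alpha_N}=\tfrac12\beta^{3N-3}\kappa\ge\eta:=\frac{\beta^{3N-2}}{32C}.\qedhere
\]
\end{proof}

We shall restart the processor after the value at $o$ has risen. Call $\rho,\bar\rho,u,\bar u$ the \emph{input states}. Call the states $x,\bar x$, for $x$ a variable of the processor, the \emph{processor states}.

\begin{lemma}\label{restart}
Let $h\in\R$. In the game of a program that contains the processor:
\begin{itemize}
\item[(i)] Suppose that $V^o_{t-2}\ge h$, and that the values of the input states are at least $h$ at times $t-1$ and $t$. Then the values of all processor states are at least $h$ at time $t$.
\item[(ii)] Let $n\in E$ and $\mu>0$, and let $(\rho_t,u_t)$ be a test signal with $N$ peaks, where $N,\eta$ are as in Proposition~\ref{proc}(d). Suppose that at time $t_0$ the values of $o$ and of the processor states are at least $h$. Suppose also that, for $0\le t\le T_N$,
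\[
\big(V^\rho,V^{\bar\rho},V^u,V^{\bar u}\big)_{t_0+t}\ \ge\ h+\mu(\rho_t,-\rho_t,u_t,-u_t).
\]
Then $V^o_{t_0+T_N}\ge h+\mu\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Consider a formula $\min(e,\max(0,\dots))$. Its Shapley map is at least $\min([e],V^o)$, and the Shapley map of its negative is at least $[-e]$. Applied to \eqref{w}, this shows that $V^w$ and $V^{\bar w}$ are at least $h$ at times $t-1$ and $t$. The quantities $[\pm s^\ell_t]$ are then obtained by maxima, minima and convex combinations from numbers that are at least $h$. The same observation, applied to \eqref{reg}, gives the result.

(ii) The new value of a processor state is a function of the previous values of the processor states and of $o$, and of the previous and current values of the input states. This function is nondecreasing, positively homogeneous, and commutes with the addition of constants. Let $x_t$ be the response of a variable $x$ to the test signal. By induction, $V^x_{t_0+t}\ge h+\mu x_t$ and $V^{\bar x}_{t_0+t}\ge h-\mu x_t$. Hence $V^o_{t_0+t+1}\ge h+\mu\omega_t$, and Proposition~\ref{proc}(d) applies.
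\end{proof}

\subsection{Games with perfect information}
\begin{proof}[Proof of Theorem~\ref{perfect}]
By Lemma~\ref{equiv} it is enough to consider the values. Under perfect information, both players have pure stationary optimal strategies in each discounted game. So the continuous function $\la\mapsto v_\la$ agrees near $0$ with a bounded rational function, and $v_\la-v=O(\la)$. By \cite[Theorem~3]{Z}, a finite game with this property has a $1$-asymptotic value. This proves the first assertion.

Now let $p>1$, and let $E$ be r.e.\ with a complement that is not r.e. Add the processor, with $C=2$, to the recursion
\[
z_t=0+a_t,\qquad\rho_t=\max(z_t,z_{t-1}),\qquad u_t=\min(z_t,z_{t-1}).
\]
By Proposition~\ref{proc}(a), all variables are bounded by the largest weight. Lemma~\ref{program} and Proposition~\ref{proc}(b),(c) then show that $v=0$ for all $n$, and that $|v^k_\theta|\le\|\theta\|$ for all $k$ and $\theta$ if $n\notin E$.

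Let $n\in E$. Build a test signal with $N$ peaks by raising $\rho$ to $r_1$, then $u$ to $r_1$, then $\rho$ to $r_2$, and so on, in steps of size $\delta$. Change $\rho$ only at odd times and $u$ only at even times. The word with $a_t=\rho_t$ for odd $t$ and $a_t=u_t$ for even $t$ produces this signal. So $V^o_{T_N}\ge\eta$.

Append three zeros to this word. The values at $z,\bar z$ are at least $\eta$ after the first zero, and those of the input states after the second. By Lemma~\ref{restart}(i), all values are at least $\eta$ after the third. Repeating the whole word $\nu$ times therefore gives values at least $\nu\eta$. After reversal and normalization we obtain evaluations $\theta^\nu$ with $\liminf_\nu v^k_{\theta^\nu}>0$. They satisfy $\|\theta^\nu\|=O(1/\nu)$, and $I_p(\theta^\nu)=O(\nu^{1-p})$ for finite $p$.

It remains to obtain perfect information. The program uses $\val$ only in the form of $\max$ and $\min$. By distributivity each $\Phi^k$ can be written $\max_i\min_j(a\,g_{kij}+\langle q_{kij},V\rangle)$. Split every stage in two. Player~1 first picks $i$, with payoff $0$, and the state becomes $(k,i)$. Player~2 then picks $j$, with payoff $g_{kij}$ and transition $q_{kij}$.

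From $k$, the new game with weights $(\theta_m)$ has the value of the old game with weights $(\theta_{2m})$. From $(k,i)$ it reaches an old state after one stage. Geometric weights remain geometric, so the limit value is still $0$. If $n\notin E$, all values are $O(\|\theta\|)$. If $n\in E$, we place the weights $\theta^\nu$ on the even stages. So the new game has a $p$-asymptotic value at all states exactly when $n\notin E$.
\end{proof}

\subsection{Slowly varying evaluations}
When $p\le1$, we cannot afford weights that oscillate from one stage to the next. The signals will instead be produced by moves that take many stages.

For an integer $c\ge2$, consider the $c\times c$ matrix with $y$ on the diagonal, $x$ above it and $z$ below it. Let $U_c(x,y,z)$ be the maximum of $x$ and the value of this matrix, and put
\[
P_c(x,y;R)=-U_c\big(-U_c(x,y,-R),\,-y,\,-R\big).
\]
This is an expression. It is nondecreasing and $1$-Lipschitz in $(x,y)$.

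\begin{lemma}\label{slow}
Let $|x|,|y|\le R$ and $\Delta=|y-x|$. Put $D=R+y$ if $y>x$, and $D=R-y$ if $y<x$. Then $P_c(x,y;R)$ lies between $x$ and $y$. If $\Delta>0$, its distance from $x$ is
\[
\frac{\Delta}{\sum_{l=0}^{c-1}(D/\Delta)^l}\ \in\ \Big[\frac{\Delta^c}{cD^{c-1}},\ \frac{\Delta^c}{D^{c-1}}\Big].
\]
In particular $P_c(-x,-y;R)=-P_c(x,y;R)$.
\end{lemma}

\begin{proof}
Let $z\le x$. If $y\le x$, then $U_c(x,y,z)=x$. If $y>x$, put $Q=(y-z)/\Delta\ge1$. The mixed actions proportional to $(Q^{c-i})_i$ and $(Q^{j-1})_j$ are both equalizing, with payoff $x+\Delta/\sum_{l<c}Q^l$. Apply this to the two occurrences of $U_c$ in $P_c$. At most one of them moves its first argument.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix an integer $b\ge3$ with $p(b-1)>1$, and let $c=b+2$. Add the processor, with $C=2$, to the recursion
\[
R_t=R_{t-1}+a_t,\qquad
\rho_t=P_c(\rho_{t-1}+a_t,\,0;R_t),\qquad
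u_t=P_c\big(P_b(u_{t-1},\rho_{t-1};R_t),\,0;R_t\big).
\]
Here $u$ follows $\rho$ slowly, and both return to $0$ still more slowly. Let $\Gamma_n$ be the game of this program. Its payoffs lie in $[-1,1]$. The states $R,\bar R$ are absorbing, with values $\pm R_t$, and all other values lie between these two. By the symmetry in Lemma~\ref{slow}, and omitting the argument $R_t$,
\begin{equation}\label{inputs}
\begin{aligned}
V^\rho_t&=P_c(V^\rho_{t-1}+a_t,\,V^o_{t-1}),&\qquad
V^u_t&=P_c\big(P_b(V^u_{t-1},V^\rho_{t-1}),\,V^o_{t-1}\big),\\
V^{\bar\rho}_t&=P_c(V^{\bar\rho}_{t-1}-a_t,\,V^o_{t-1}),&
V^{\bar u}_t&=P_c\big(P_b(V^{\bar u}_{t-1},V^{\bar\rho}_{t-1}),\,V^o_{t-1}\big).
\end{aligned}
\end{equation}

\medskip\noindent\textbf{Step 1: the limit value, and (i).}
Consider a run on a word of mass at most $1$ with weights at most $\varepsilon$. Put $B=(c\varepsilon)^{1/c}$. We show by induction that $|\rho_t|,|u_t|\le B$. The first argument $x$ of $P_c$ satisfies $|x|\le B+\varepsilon$. By Lemma~\ref{slow} it is moved towards $0$ without crossing it. If $|x|>B$, it is moved by at least $B^c/c=\varepsilon$, since $D=R_t\le1$. This proves the bound.

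By Proposition~\ref{proc}(a), all variables other than $R$ are bounded by $B$. Proposition~\ref{proc}(c) and Lemma~\ref{program}(iii) give $|v^k_\la|\le(c\la)^{1/c}$ for $k\ne R,\bar R$ and all $n$. So $v^k=0$. If $n\notin E$, Proposition~\ref{proc}(b) and Lemma~\ref{program}(ii) give (i).

\medskip\noindent\textbf{Step 2: the evaluations.}
Let $n\in E$, and let $N,\eta$ be as in Proposition~\ref{proc}(d). Let $\nu$ be a large integer and $\mu=1/\nu$. Implicit constants below may depend on $b$ and $N$, but not on $\nu$ or on the number $h$ introduced in Step 3. A \emph{weighted} stage has weight $\mu^{b-1}$, and all other stages have weight $0$.
\begin{itemize}
\item A \emph{pause} consists of $\nu^{2c+1}$ zeros.
\item An \emph{episode} consists of $N$ parts. Part $i$ has weighted stages until the mass of the episode reaches $\mu r_i$, followed by $\nu^b$ zeros.
\end{itemize}
An episode has $O(\nu^{b-2})$ weighted stages and $O(\nu^b)$ stages in all. Our word begins with $\nu^{b-1}$ weighted stages and a pause. It continues with $\nu$ episodes, each followed by a pause. Its mass is $W=1+r_N$, and $1\le R_t\le W$ during all episodes and pauses.

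Let $\theta^\nu$ be the reversed word divided by $W$. It is uniform on a set of $W\nu^{b-1}$ stages made of $N\nu+1$ intervals. Hence $I_p(\theta^\nu)=O(\nu^{1-p(b-1)})\to0$.

\medskip\noindent\textbf{Step 3: a pause.}
Let $h\in[0,\frac12]$, and suppose that $V^o\ge h$ at the start of a pause. We claim that, for large $\nu$, at the end of the pause
\begin{equation}\label{level}
V^o\ge h\qquad\text{and}\qquad V^k\ge h-\mu^2\quad\text{for all }k\neq R,\bar R .
\end{equation}
Let $y_t$ be the minimum of $h$ and of the values of the four input states. By \eqref{inputs}, monotonicity and Lemma~\ref{slow},
\[
y_t\ \ge\ P_c(y_{t-1},h)\ \ge\ y_{t-1}+\frac{(h-y_{t-1})^c}{c(W+1)^{c-1}} .
\]
Since $y\ge-W$, after $O(\nu^{2c})$ stages we have $y_t\ge h-\mu^2$, and this persists until the pause ends. Lemma~\ref{restart}(i) gives \eqref{level}.

\medskip\noindent\textbf{Step 4: an episode.}
Suppose that \eqref{level} holds at the start of an episode, and count time from there. We still write $R_t$ for the mass since the start of the word. Let $\tilde\rho_t$ be the mass since the start of the episode, and define
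\[
\tilde u_0=0,\qquad\tilde u_t=P_b(\tilde u_{t-1},\tilde\rho_{t-1};R_t).
\]
Then $0\le\tilde u\le\tilde\rho\le\mu r_N$, and $\tilde u$ is nondecreasing with increments $O(\mu^b)$. Its total increase over the weighted stages is $O(\mu^2)$. While $\tilde\rho-\tilde u\ge\mu/2$, its increments are at least a positive constant times $\mu^b$. This cannot last $\nu^b$ stages, so $\tilde u\ge\tilde\rho/2$ at the end of each part. Therefore, for large $\nu$, the pair $(\nu\tilde\rho,\nu\tilde u)$ is a test signal with $N$ peaks, located at the ends of the parts.

Let $e_t\ge0$ be the least number such that
\[
\big(V^\rho,V^{\bar\rho},V^u,V^{\bar u}\big)_t\ \ge\ h-e_t+(\tilde\rho_t,-\tilde\rho_t,\tilde u_t,-\tilde u_t).
\]
Then $e_0\le\mu^2$. The maps in \eqref{inputs} are nondecreasing and $1$-Lipschitz. So $e_t-e_{t-1}$ is at most the error that results when \eqref{inputs} is evaluated at the values $h\pm\tilde\rho_{t-1}$, $h\pm\tilde u_{t-1}$ and $V^o=h$.

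At these values, $P_b$ has the same $\Delta$ as in the definition of $\tilde u_t$, and its parameter $D$ is $R_t+\tilde\rho_{t-1}\pm h$ instead of $R_t+\tilde\rho_{t-1}$. By Lemma~\ref{slow}, its displacement is $\pm(\tilde u_t-\tilde u_{t-1})(1+O(h))$. The displacement due to $P_c$ is $O(\mu^c)$, because there $\Delta=O(\mu)$ and $D\ge\frac12$. Summing over the episode gives
\[
e_t\ \le\ \mu^2+O(h\mu)+O(\nu^b\mu^c)\ \le\ C'(h+\mu)\mu ,
\]
with $C'\ge1$ independent of $h$ and $\nu$.

Put $h^*=\min\big(\frac12,\frac{\eta}{4C'}\big)$, and take $\nu$ so large that $\mu\le h^*$. If $h\le h^*$, then $e_t\le\mu\eta/2$ throughout the episode, and also $\mu^2\le\mu\eta/2$. Apply Lemma~\ref{restart}(ii) at the level $h-\mu\eta/2$. At the end of the episode,
\[
V^o\ \ge\ h+\mu\eta/2\ \ge\ h+\mu h^*.
\]

\medskip\noindent\textbf{Step 5: conclusion.}
Since $V^o\ge0$ at all times, \eqref{level} holds with $h=0$ after the first pause. By Steps 3 and 4, it holds with $h=j\mu h^*$ after the pause that follows the $j$-th episode. Taking $j=\nu$ gives $v^k_{\theta^\nu}\ge(h^*-\mu^2)/W$ for all $k\ne R,\bar R$. This proves (ii).
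\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $E$ be r.e.\ with a complement that is not r.e. Apply Theorem~\ref{main} with the exponent $\min(p,1)$, and designate the state $o$. By Lemma~\ref{equiv}, each of the properties in the statement holds for $\Gamma_n$ exactly when $n\notin E$. This gives the first assertion. The data of the games $\Gamma_n$ lie on a line, at the parameters $2^{-n}$. A semi-algebraic set meets this line in finitely many intervals and points, so it would force $E$ to be finite or cofinite.
\end{proof}

\begin{remark}
Zero weights and abrupt changes are not essential in Theorem~\ref{main}(ii). Replace $\theta^\nu_m$ by $\max_l\theta^\nu_l(1-\nu^{-1/2})^{|m-l|}$ and normalize. The added mass is $O(\nu^{5/2-b})$, so the values change by $o(1)$. The new sequence has $O(\nu)$ monotone pieces, so $I_p$ still tends to $0$. All weights are now positive, and the ratios of consecutive weights tend to $1$ uniformly.
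\end{remark}

\subsection{Arbitrary regimes}
\begin{proof}[Proof of Theorem~\ref{dich}]
Suppose that convergence fails for some rational game $G$, some state $k$ and some $(\theta^\nu)\in\mathcal A$. Exchange the players if necessary, and apply an increasing rational affine map to the payoffs. We may then assume that, in $G$, one has $v^k<0$, and $v^k_{\theta^\nu}\ge3$ for infinitely many $\nu$. Let $B$ be an integer that bounds the absolute payoffs of $G$. Put $A=B+3$ and $C=A^2$.

Take one variable for each state of $G$, updated by the Shapley operator of $G$, and let $y$ be the variable of the state $k$. Add
\[
\rho_t=\rho_{t-1}+a_t,\qquad z_t=\max(z_{t-1},y_t),\qquad u_t=\min(u_{t-1}+a_t,\ z_t).
\]
Then $0\le u\le z$ and $0\le u_t-u_{t-1}\le a_t$. Finally add the processor with constant $C$, for an r.e.\ set $E$ whose complement is not r.e. In the resulting game, Proposition~\ref{proc} and Lemma~\ref{program} give $v^o=0$ for all $n$, and $v^o_\theta=0$ for all $\theta$ if $n\notin E$. It is enough to show that convergence at $o$ fails along $\mathcal A$ when $n\in E$.

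Let $N,\eta$ be as in Proposition~\ref{proc}(d). Form a word that begins with $\nu$ equal weights of total mass $1$. For $i=1,\dots,N$, append two blocks:
\begin{itemize}
\item a multiple of the reversed list $\theta^\nu$, which brings the mass from $r_i$ to $Ar_i$;
\item $\nu$ equal weights, which bring it from $Ar_i$ to $r_{i+1}$.
\end{itemize}
After reversal and normalization, these words form a sequence in $\mathcal A$. Take $\nu$ large with $v^k_{\theta^\nu}\ge3$. We check that $(\rho,u)$ is a test signal with $N$ peaks. Its increments are at most $\delta$, because the weights vanish as $\nu\to\infty$.

\emph{Condition (T1).} Since $v^k<0$ in $G$, the numbers $Tv^k_T$ are bounded above. So $y\le O(1/\nu)$ during the initial block. During the $i$-th copy of $\theta^\nu$ we have $y\le B\rho\le BAr_i$. During the block that follows, $y\le BAr_i+O(1/\nu)\le Cr_i$. As $u\le z$, (T1) holds.

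\emph{Condition (T2).} At the end of the $i$-th copy of $\theta^\nu$,
\[
y\ \ge\ 3(A-1)r_i-Br_i\ =\ 2Ar_i .
\]
From then on, $u\ge\min(\rho-Ar_i,\,2Ar_i)$ by induction. At the first time with $\rho\ge2Ar_i$ we have $\rho\le3Ar_i\le Cr_i$, and therefore $u\ge\rho-Ar_i\ge\rho/2$.

By Proposition~\ref{proc}(d) and Lemma~\ref{program}(i), the normalized value at $o$ is at least $\eta/r_{N+1}$ for infinitely many $\nu$. So it does not converge to $v^o=0$.
\end{proof}

\begin{remark}
In all three constructions, our lower bound on the gap between $v_\theta$ and $v$ decreases with the halting time of the machine. The results therefore do not rule out an algorithm that approximates $\limsup_{\|\theta\|\to0}v^k_\theta$ to any prescribed accuracy. We leave that question open.
\end{remark}

\end{document}
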